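\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathrm{W}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Flatness is a Sharp Threshold for Variance-Relative Convergence Rates of Fr\'echet Means of Persistence Diagrams}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Cao and Monod proved that if a population of persistence diagrams with variance $\sigma^2$ has a flat grouping, then $B$ samples estimate its Fr\'echet mean with squared error $\sigma^2/B$, however many points the diagrams have. We determine, up to a factor $B^{o(1)}$, what remains of this bound when flatness is relaxed by a factor $1+\eta$, for $0\le\eta\le1$. With no restriction on the number of points, the minimax excess Fr\'echet risk of diagram-valued estimators, divided by $\sigma^2$, lies between $\max\{1/B,\ \eta B^{-o(1)}\}$ and $1/B+4\eta$. Thus, for fixed $\eta>0$, no estimator has worst-case error $O(\sigma^2B^{-\alpha})$ for any $\alpha>0$. We prove similar lower bounds for estimating $\sigma^2$, and for the empirical Fr\'echet mean under quadratic growth with constant $B^{-o(1)}$. For fixed $\eta>0$, approximating $\sigma^2$ within a factor $1+n^{-o(1)}$ on inputs of length $n$ is NP-hard under randomized reductions. The proofs place a planar network in the space of diagrams, on which optimal matchings decode an error-correcting code stored in the mean.

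\paragraph{Keywords:} Alexandrov geometry; Fr\'echet means; locally decodable codes; minimax rates; persistent homology.

\section{Introduction}

A population of persistence diagrams is commonly summarized by a Fr\'echet mean, a diagram minimizing the expected squared 2-Wasserstein distance to the population. The minimum value is the variance $\sigma^2$. In a Hilbert space of any dimension, the average of $B$ observations has squared error $\sigma^2/B$. A bound of this kind is a natural goal for diagrams, because their number of points plays the role of the dimension and grows with the underlying dataset. \citet{CMflat} obtained one for populations with a \emph{flat grouping}. In such a population the points form clusters, each containing one point of every diagram, and the clusters are smaller than their distances to each other and to the diagonal. We show that if the clusters may exceed these distances by any fixed percentage, then every polynomial rate relative to $\sigma^2$ is lost in the worst case, for every diagram-valued estimator.

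\paragraph{Related Work.}
Fr\'echet means of diagrams were introduced by \citet{MMH}. \citet{TMMH} showed that the space of diagrams has nonnegative curvature and proved a law of large numbers for finite populations. Groupings are due to \citet{Munch}. The lack of a convergence rate is the obstacle to analyzing Fr\'echet means in the subsampling method of \citet{CMsub}, and it motivated the notion of flatness. In general Alexandrov spaces, \citet{LPRS} obtain a rate of order $\sigma^2/B$ from a positive pointwise lower bound on their hugging function. \citet{CDM} obtain a slower polynomial rate for Wasserstein barycenters under density assumptions. \citet{HEH} give lower bounds near distributions with several means. Their loss is the distance to the mean, which can be large at an almost optimal point, whereas we show that almost optimal points cannot be found either.

Sparse barycenters of three planar measures are NP-hard to compute exactly \citep{BP}, and barycenters are hard to approximate in high dimension \citep{AB22}. Our construction uses the idea of \citet{ANN} that chains of nearby points act as wires for optimal transport. Their wires lie in $\R^3$, where any graph can be drawn. Diagrams are planar, and most of our work goes into avoiding crossings at a small cost in variance. We also use the classical local decoding of Reed--Muller codes along lines \citep[see][]{Yek}.

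\paragraph{Contributions.}
Call a grouping $\eta$-flat if its clusters are allowed to be $1+\eta$ times larger than flatness permits, where $0\le\eta\le1$.

\begin{itemize}
\item We show that the minimax excess risk over $\eta$-flat populations, relative to $\sigma^2$, is $1/B+\eta$ up to a factor $B^{o(1)}$ (Theorem \ref{thm:main}). For $\eta>0$, the hard populations depend on $B$ and have a number of points polynomial in $B/\eta$.
\item We show that on this class $\sigma^2$ cannot be estimated with relative error below $\eta B^{-o(1)}$ (Theorem \ref{thm:variance}).
\item We show that replacing the pointwise hugging bound of \citet{LPRS} by a bound on its average gives the empirical mean no rate that is polynomial in $B$ and in that bound (Theorem \ref{thm:hugging}).
\item For fixed $\eta>0$, we rule out $(1+\varepsilon)$-approximation of $\sigma^2$ in time $n^{\mathrm{poly}(1/\varepsilon)}$ on $\eta$-flat inputs of length $n$, unless NP has randomized algorithms running in time $2^{n^{o(1)}}$ (Theorem \ref{thm:hard}).
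\end{itemize}

Section \ref{sec:background} fixes notation, and Section \ref{sec:flat} states the main theorem. Section \ref{sec:tori} realizes a quotient space attached to a planar graph inside the space of diagrams. Section \ref{sec:clauses} uses it to encode Boolean clauses by $\eta$-flat populations. Section \ref{sec:limits} deduces the lower bounds, and Section \ref{sec:end} discusses what remains open.

\section{Background: Persistence Diagrams, Fr\'echet Means, and Curvature}\label{sec:background}

A \emph{persistence diagram} is a locally finite multiset of points in $\{(x,y)\in\R^2:x<y\}$, together with infinitely many copies of the diagonal. By its \emph{points} we mean the off-diagonal ones. A \emph{matching} is a bijection between two diagrams, and its \emph{cost} is the sum of the squared Euclidean displacements. The infimum of the costs is $\W^2$. The diagrams at finite distance from the empty diagram form the metric space $(\mathcal S_2,\W)$.

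A \emph{population} is a finitely supported probability measure $\mu$ on $\mathcal S_2$. Its \emph{Fr\'echet function} and \emph{variance} are
\[
F_\mu(D)=\E_{X\sim\mu}\,\W^2(D,X),\qquad \sigma^2(\mu)=\min_{D\in\mathcal S_2}F_\mu(D).
\]
The minimum is attained \citep{MMH,TMMH}, and the minimizers are the \emph{Fr\'echet means}. We call $F_\mu(D)-\sigma^2(\mu)$ the \emph{excess risk} of $D$.

We use two consequences of nonnegative curvature. If $X,X'$ are independent with law $\mu$, then the inequality of \citet{LS} gives
\begin{equation}\label{eq:LS}
\E\,\W^2(X,X')\le2\sigma^2(\mu).
\end{equation}
Also, for every Fr\'echet mean $D_\star$ and every diagram $D$,
\begin{equation}\label{eq:hug}
F_\mu(D)-\sigma^2(\mu)\le\W^2(D,D_\star).
\end{equation}
Indeed, the left side divided by the right side is the $\mu$-average of the hugging function, which is at most $1$ \citep[Theorem 8 and Remark 9]{LPRS}.

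Throughout, $C$ denotes a positive absolute constant that may change between occurrences, $[n]=\{1,\dots,n\}$, and
\[
\Lambda(n)=\exp\sqrt{\log n\,\log\log n}\qquad(n\ge3).
\]
Every fixed power of $\Lambda(n)$ is $n^{o(1)}$.

\section{Nearly Flat Groupings and their Minimax Rate}\label{sec:flat}

We only need groupings without diagonal entries.

\begin{definition}
Let $D_1,\dots,D_L$ be diagrams with $K$ points each. A \emph{grouping} is a $K\times L$ array $G$ whose $j$th column lists the points of $D_j$. It is \emph{$\eta$-flat} if for some $\lambda>0$:
\begin{enumerate}[(i)]
\item entries in the same row are at distance less than $(1+\eta)\lambda$;
\item entries in different rows are at distance greater than $\lambda$;
\item all entries are at distance greater than $\lambda$ from the diagonal.
\end{enumerate}
An \emph{$\eta$-flat population} is a probability distribution on the columns of an $\eta$-flat grouping.
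\end{definition}

The case $\eta=0$ is the flatness of \citet{CMflat}. An \emph{estimator} is any rule, possibly randomized, that receives $B$ independent columns and returns a diagram $\widehat D\in\mathcal S_2$. It therefore knows the row of each observed point, which only strengthens our lower bounds. Define
\[
\mathcal R(B,\eta)=\inf_{\widehat D}\ \sup_\mu\ \frac{\E F_\mu(\widehat D)-\sigma^2(\mu)}{\sigma^2(\mu)},
\]
where $\mu$ ranges over $\eta$-flat populations of positive variance, with $K$ and $L$ arbitrary.

\begin{theorem}\label{thm:main}
For all $B\ge3$ and $0\le\eta\le1$,
\begin{equation}\label{eq:main}
\max\Big\{\frac1B,\ \frac{\eta}{\Lambda(B)^{C}}\Big\}\ \le\ \mathcal R(B,\eta)\ \le\ \frac1B+4\eta .
\end{equation}
For $\eta>0$, the lower bound $\eta\Lambda(B)^{-C}$ already holds over uniform populations with $K,L\le(B/\eta)^C$.
\end{theorem}

So $\mathcal R(B,0)=1/B$, while $\mathcal R(B,\eta)=B^{-o(1)}$ for every fixed $\eta>0$. Since $K$ is polynomial in $B$, even a bound $O(\sigma^2K^{o(1)}B^{-\alpha})$ with $\alpha>0$ is impossible. By \eqref{eq:hug}, the lower bounds also hold for the squared distance from $\widehat D$ to the \emph{nearest} Fr\'echet mean.

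We prove the two elementary bounds now. The bound $\eta\Lambda(B)^{-C}$ is proved in Section \ref{sec:limits}.

\begin{proposition}\label{prop:easy}
For $B\ge3$ and $0\le\eta\le1$, we have $1/B\le\mathcal R(B,\eta)\le1/B+4\eta$.
\end{proposition}

\begin{proof}
View columns as vectors in $\R^{2K}$, and let $\mathbb V=\E|X-\E X|^2$. In a matching of two columns $X$ and $X'$, the point $X_i$ either goes to $X'_i$ or moves by more than $\lambda>|X_i-X_i'|/(1+\eta)$. Hence $|X-X'|\le(1+\eta)\W(X,X')$, and \eqref{eq:LS} gives $\mathbb V\le(1+\eta)^2\sigma^2$. As in \citet{CMflat}, take $\widehat D$ to be the average of the observed columns. Then
\[
\E F_\mu(\widehat D)\le(1+1/B)\mathbb V\le(1+1/B+4\eta)\sigma^2.
\]

For the lower bound, give weights $1-p$ and $p$ to one-point diagrams $D_0$ and $D_1$ at distance $1$, far from the diagonal. This population is flat. For any $D$, put $t=\min\{1,\W(D,D_0)\}$. The triangle inequality gives $F_\mu(D)\ge p(1-p)+(t-p)^2$, and $\sigma^2=p(1-p)$. Under the loss $(t-p)^2/(p(1-p))$ and the uniform prior on $p$, the sample frequency is a Bayes estimator, and its risk is $1/B$.
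\end{proof}

\section{Planar Networks in Persistence Diagram Space}\label{sec:tori}

Let $H$ be a connected, loopless, planar directed multigraph with edge set $E$ and positive integer weights $w_e$ of total $T\ge2$. Let $\mathcal C\subset\mathbb Z^E$ be the lattice of integer \emph{circulations}, for which inflow equals outflow at every vertex. Negative entries are allowed. For $f,f'\in\R^E$, put
\[
\|f\|^2=\sum_ew_ef_e^2,\qquad d(f,f')=\min_{c\in\mathcal C}\|f-f'-c\|.
\]
This is the quotient metric on $\R^E/\mathcal C$. We realize it by diagrams. Part (b) below says that arbitrary diagrams are essentially no better as means than points of this model.

\begin{proposition}\label{prop:real}
Let $0<\delta\le1$. There are diagrams $D[f]$, for $f\in[-1,1]^E$, with the same number $K\le(T/\delta)^C$ of points, such that:
\begin{enumerate}[(a)]
\item $\W^2(D[f],D[f'])\le d^2(f,f')+\delta$ for all $f,f'$;
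\item for each $D\in\mathcal S_2$ there is $v\in\R^E$ with $\W^2(D,D[f])\ge d^2(v,f)-\delta$ for all $f$;
\item for $0<\eta\le1$, any finite family of diagrams $D[f]$ with $f\in[0,\frac12+\frac\eta8]^E$ has an $\eta$-flat grouping.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The drawing.} Subdivide each edge once to make the graph simple, and draw it with straight edges on an integer grid of side at most $CT$ \citep{FPP}. The midpoint of a straight edge has half-integer coordinates, so it is at distance at least $1/(CT)$ from all other edges. Near one such midpoint on each original edge $e$, insert a sawtooth with polynomially many congruent teeth, so that the lengths of the edges become proportional to their weights. Call the straight pieces \emph{segments} and their endpoints \emph{nodes}. Angles between adjacent segments, and distances between disjoint segments or distinct nodes, can all be kept above $T^{-C}$.

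Dilate the drawing so that $e$ has length $Rw_e$, where $R$ is a large parameter. For some $A\in[1,T^C]$ independent of $R$, there are at most $A$ segments, distinct nodes are at least $R/A$ apart, and the following holds.
\begin{itemize}
\item[$(*)$] A point of a segment at distance $t$ from its nearer end is at distance at least $t/A$ from all other segments.
\end{itemize}
In this proof, $O(\cdot)$ hides factors polynomial in $T$, and $R$ exceeds a sufficiently large power of $T$. Put $J=3\sqrt{RT}$, and translate the drawing to distance more than $2J$ above the diagonal.

Parametrize a segment $s$ of the edge $e$ by arc length in the direction of $e$, as $\phi_s:[0,L_s]\to\R^2$. Let $I_s=\mathbb Z\cap[A+1,L_s-A-1]$. The diagram $D[f]$ has the points $\phi_s(i+f_e)$, with \emph{labels} $(s,i)$ for $i\in I_s$. There are at most $Rw_e$ labels on $e$. We will prove (a) and (b) with $Rd^2$ in place of $d^2$ and error $O(R^{3/4})$. Scaling all diagrams by $R^{-1/2}$ and taking $R=(T/\delta)^C$ then gives the proposition.

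\emph{Proof of (c).} Use the labels as rows. Each row has diameter at most $\frac12+\frac\eta8$. Different rows are at least $\frac12-\frac\eta8$ apart if they are on the same segment, and at least $1$ apart otherwise, by $(*)$. Since $\frac12+\frac\eta8<(1+\eta)(\frac12-\frac\eta8)$, we can take $\lambda$ just below $\frac12-\frac\eta8$.

\emph{Proof of (a).} Let $c$ attain $d(f,f')$, so that $\|c\|\le2\|f-f'\|\le4\sqrt T$. Match the point $(s,i)$ of $D[f]$ to the point $(s,i+c_e)$ of $D[f']$ whenever the latter exists. This costs at most $Rd^2(f,f')$. There remain $O(1)$ points, each within $O(1)$ of a node. Because $c$ is a circulation, the two diagrams have equally many remaining points at each node. Matching them costs $O(1)$.

\emph{Proof of (b).} We have $\W(D[0],D[f])\le\sqrt R\|f\|\le\sqrt{RT}$. If $\W(D,D[0])\ge2\sqrt{RT}$, then $\W^2(D,D[f])\ge RT\ge Rd^2(0,f)$, and $v=0$ works.

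Otherwise $\W(D,D[f])<J$ for all $f$. Every matching of cost less than $J^2$ pairs the points of $D[f]$ with exactly those points of $D$ that are farther than $J$ from the diagonal. Fix one such matching for $f=0$, and use it to label these points as $\zeta_{s,i}$. Let $t_{s,i}$ be the arc length coordinate of the orthogonal projection of $\zeta_{s,i}$ to the line containing $s$. Call $(s,i)$ a \emph{core} label if $10AJ\le i\le L_s-10AJ$. The edge $e$ has $n_e=Rw_e-O(\sqrt R)$ core labels. Define $v_e$ to be the average of $t_{s,i}-i$ over them.

Now take any $f$ and any matching of $D$ with $D[f]$ of cost less than $J^2$. It sends $\zeta_a$ to the point labelled $\pi(a)$, for a permutation $\pi$ of the labels. Writing $p_a$ for the points of $D[0]$, Minkowski's inequality gives
\begin{equation}\label{eq:perm}
\sum_a|p_a-p_{\pi(a)}|^2\le(2J+\sqrt{RT})^2\le9J^2.
\end{equation}
By $(*)$, both $\pi$ and $\pi^{-1}$ keep core labels on their segment. Let $I'_s\subset I_s$ consist of the labels that $\pi$ keeps on $s$, and regard $\pi(i)$ as an integer for these. Define the flux
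\[
c_s(k)=\sum_{i\in I_s'}\big(\one\{i\le k\}-\one\{\pi(i)\le k\}\big).
\]
For $k$ in the core, $c_s(k)-c_s(k-1)=1-1=0$. So the flux has a constant integer value $c_s$ on the core.

Cut each segment in the middle, which divides the labels into one class for each node. If $\pi$ moves a label to another segment, then the label and its image both lie outside the cores, so each is within $10AJ$ of a node. These nodes coincide by \eqref{eq:perm}, because $23AJ<R/A$. Thus a label can change class only by crossing the cut on its own segment. As $\pi$ is a permutation, the net flux out of each class is zero. Therefore $c_s$ has a common value $c_e$ on the segments of $e$, and $c\in\mathcal C$.

Sum $c_s(k)$ over the core. A label $i$ contributes $\pi(i)-i$ if both $i$ and $\pi(i)$ are in the core, and $0$ if both are on the same side of it. The remaining labels lie within $3J$ of an end of the core, and each contributes at most $|\pi(i)-i|$ in absolute value. There are $O(J)$ of them, so by \eqref{eq:perm} and Cauchy--Schwarz their total displacement is $O(J^{3/2})=O(R^{3/4})$. Hence the average of $\pi(i)-i$ over the core labels of $e$ is $c_e+O(R^{-1/4})$.

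For a core label, the matching displaces $\zeta_{s,i}$ by at least $|t_{s,i}-\pi(i)-f_e|$. The average of $t_{s,i}-\pi(i)-f_e$ over the core labels of $e$ is
\[
a_e=v_e-f_e-c_e+O(R^{-1/4}).
\]
The cost is therefore at least $\sum_en_ea_e^2$. It is also less than $J^2$, so $a_e=O(1)$. We conclude that the cost is at least $R\|v-f-c\|^2-O(R^{3/4})$.
\end{proof}

\section{Encoding Clauses by Nearly Flat Groupings}\label{sec:clauses}

In the model of Section \ref{sec:tori}, a coordinate equal to $\frac12$ lets one unit of flow pass along its edge at no extra cost, since $(\frac12-1)^2=(\frac12)^2$. A diagram can thus switch on a circuit inside $H$, and an optimal matching finds a shortest path through that circuit. The path lengths will depend on bits stored in the mean. The switches add to the variance, so the information in the mean must be readable with a large margin by circuits that can be rewired cheaply. We first construct a suitable code and then the network.

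\subsection{A Code Decoded by Read-Once Formulas}

A \emph{read-once formula} is a binary tree whose internal nodes are labelled $\wedge$ or $\vee$, and whose leaves are literals $[u_i=s]$ on distinct Boolean variables. Longer conjunctions are bracketed in a fixed way. The \emph{defect} $\df(\Phi,u)$ is $0$ for a true literal and $1$ for a false one, and is computed by taking sums at $\wedge$ and minima at $\vee$. We identify $\{0,1\}$ with $\F_2$.

\begin{definition}
A \emph{test} is a pair $(\Phi^0,\Phi^1)$ of random read-once formulas. A word $u$ \emph{shows} the value $s$ if $\df(\Phi^s,u)=0$ for every outcome. The test has \emph{margin} $\gamma$ if for every word $u$ there is a value $s$, called \emph{rejected}, such that $\mathbb P(\df(\Phi^s,u)\ge\gamma)\ge\frac12$.
\end{definition}

The literals $([u_i=0],[u_i=1])$ form a test of margin $1$.

\begin{lemma}\label{lem:gates}
Let $\Phi_i$ and $\Theta_i$ be independent tests of margin $\gamma$ on disjoint sets of variables.
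\begin{enumerate}[(a)]
\item With independent uniform bits $\xi_i$, the test
$\Psi^s=\bigwedge_{i=1}^{16}\big(\Phi_i^{\xi_i}\vee\Theta_i^{\xi_i+s+1}\big)$
has margin $\gamma$. A word showing $x$ to every $\Phi_i$ and $x'$ to every $\Theta_i$ shows $x+x'$ to $\Psi$.
\item The test $\Psi^s=\bigwedge_{i=1}^n\Phi_i^s$ has margin $n\gamma/4$. A word showing $x$ to every $\Phi_i$ shows $x$ to $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $s=x+x'$, then either $\xi_i=x$ or $\xi_i+s+1=x'$, so each disjunction has defect $0$. For an arbitrary word, let $y_i$ and $y_i'$ be rejected by $\Phi_i$ and $\Theta_i$. Choose $s$ so that $y_i+y_i'=s+1$ for at least eight indices. For each of these, independently, with probability at least $\frac18$ we have $\xi_i=y_i$ and both defects are at least $\gamma$. Finally, $1-(7/8)^8>\frac12$.

(b) Some value is rejected by at least $n/2$ of the tests. By comparison with fair coins, with probability at least $\frac12$ half or more of these have defect at least $\gamma$. The last assertion is immediate.
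\end{proof}

Fix $h\ge2$, and let $q$ be the power of two with $h^2\le q<2h^2$. The next lemma is a standard property of Reed--Muller codes.

\begin{lemma}\label{lem:lines}
There are distinct nonzero $\omega_1,\dots,\omega_g\in\F_q^h$, with $g\ge h^{h-1}$, such that for every $b\in\F_2^g$ some function $P_b:\F_q^h\to\F_2$ sums to $b_j$ on every affine line with direction $\omega_j$, for all $j$.
\end{lemma}

\begin{proof}
The homogeneous polynomials of degree $q-1$ in $h$ variables form a space of dimension $g=\binom{q+h-2}{h-1}\ge(q/h)^{h-1}\ge h^{h-1}$. Distinct ones define distinct functions on $\F_q^h$. So there are $g$ points $\omega_j$, necessarily nonzero, at which their values can be prescribed freely. Choose $P$ with $P(\omega_j)=b_j$. The sum $\sum_{t\in\F_q}t^i$ is $0$ for $0\le i<q-1$ and $1$ for $i=q-1$. Hence $\sum_tP(x+t\omega_j)=P(\omega_j)$ for every $x$. Compose $P$ with an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$.
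\end{proof}

Iterating Lemma \ref{lem:gates}(a) $\log_2q$ times gives a test for the sum of $q$ bits. It uses $q^4$ input tests for each bit and preserves the margin. Let
\[
\mathcal I=\F_q^h\times[q^4],\qquad m=|\mathcal I|=q^{h+4}.
\]
Given input tests indexed by $\mathcal I$, form the sum test on each of the $q^{h-1}$ lines with direction $\omega_j$, and combine these by Lemma \ref{lem:gates}(b). Call this operation \emph{gate $j$}. It uses each input once and multiplies the margin by $q^{h-1}/4=m/(4q^5)$. If a word shows $P_b(x)$ to each input $(x,i)$, then it shows $b_j$ to the output.

Let $\mathcal T_j$ be the tree of gate $j$, with leaves labelled by $\mathcal I$. It depends neither on the tested value nor on the random bits. All the $\mathcal T_j$ have the same shape, and the two subtrees below any $\vee$ have the same shape.

We now iterate the gates. A word of level $t$ has $m^t$ bits, and for $t\ge1$ it consists of $m$ blocks of level $t-1$, indexed by $\mathcal I$. At level $0$ we use the test on a single variable. The test with \emph{address} $(j_1,\dots,j_t)\in[g]^t$ applies gate $j_t$ to independent copies of the test with address $(j_1,\dots,j_{t-1})$, one on each block.

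A message $b:[g]^t\to\F_2$ is encoded recursively. At level $0$ it is a single bit and encodes itself. At level $t$, the block $(x,i)$ holds the encoding of the message $j'\mapsto P_{b(j',\cdot)}(x)$ on $[g]^{t-1}$. By induction, the encoding shows $b(j)$ to the test with address $j$, and this test has margin $(m/(4q^5))^t$.

Given $N\ge3$, take the least $h\ge2$ with $h^{h(h-1)}\ge N$. Stop at level $h$ and keep $N$ of the $g^h$ addresses, setting the other message bits to zero. We have $h^2\log h\le C\log N$, and so $h\log h\le C\log\Lambda(N)$. This proves the following.

\begin{proposition}\label{prop:code}
Let $M=m^h$ and $\gamma=M(4q^5)^{-h}$. The construction gives tests $\Phi_1,\dots,\Phi_N$ of margin $\gamma$ and a map $\Enc:\F_2^N\to\F_2^M$ such that $\Enc(b)$ shows $b_j$ to $\Phi_j$ for all $j$. Moreover, $N\le M\le N^C$, and each of $h$, $m$ and $M/\gamma$ is at most $\Lambda(N)^C$.
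\end{proposition}

\subsection{The Network}

A \emph{circuit} for $\mathcal T_j$ is a network with two terminals, obtained by taking an edge called a \emph{slot} for each leaf, composing in series at $\wedge$, and composing in parallel at $\vee$. Paths of additional edges, called \emph{wires}, may be inserted in series anywhere. All edges are directed from the first terminal towards the second.

Each circuit is planar, and a planar graph can be drawn with its vertices in prescribed positions \citep[compare][]{PW}. Since only one circuit is used at a time, crossings between different circuits do no harm.

\begin{lemma}\label{lem:board}
There is a directed graph with two terminals, $m$ slots indexed by $\mathcal I$, and at most $Cm^{10}$ wires, which remains planar when its terminals are joined by an edge, and which contains a circuit for each $\mathcal T_j$ on these slots and terminals.
\end{lemma}

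\begin{proof}
Identify $\mathcal I$ with $[m]$. Put the slots at $[a-\frac14,a+\frac14]\times\{0\}$ for $a\in[m]$, and the terminals at $(0,0)$ and $(m+1,0)$.

Suppose first that the leaves of the tree occur in the order $1,\dots,m$. We draw the subtree on the leaves $a,\dots,c$ with terminals $a-\frac14$ and $c+\frac14$ on the axis. Let its left subtree end at leaf $b$. At a node $\wedge$, join $b+\frac14$ to $b+\frac34$ along the axis. At a node $\vee$, join $a-\frac14$ to $b+\frac34$ above the axis, and $b+\frac14$ to $c+\frac14$ below it. Draw an arc spanning length $\ell$ as two segments with slopes $\pm\ell$. The spans on either side of the axis are nested or have disjoint interiors, so the arcs do not cross. Join the whole circuit to the two terminals along the axis. The drawing has at most $Cm$ segments.

For a general order, we must carry slot $a$ to slot $\pi(a)$ for a permutation $\pi$. A vertical shear $(x,y)\mapsto(x,y+\alpha(x))$ lifts slot $a$ to height $a$. A horizontal shear then moves it by $\pi(a)-a$, and a second vertical shear returns it to the axis. Each shear can be taken piecewise linear with at most $Cm$ pieces, fixing the two rays of the axis beyond the terminals. Their composition is a homeomorphism. It yields a drawing with at most $Cm^4$ segments, whose wires avoid the open rays and the interiors of the slots.

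Superimpose the $g\le m$ drawings, and make every crossing and segment endpoint a vertex. This gives at most $Cm^{10}$ edges. Replace each edge other than a slot by two oppositely directed wires. The terminals can still be joined by following the rays and going around the drawing.
\end{proof}

A \emph{cell of level $0$} has terminals $p,p'$ and inner vertices $r,r'$. It has four wires
\[
p\to r,\qquad r'\to p',\qquad p\to r',\qquad r\to p'
\]
of weight $2$. It also has two \emph{memory edges}: a light edge $r\to r'$ of weight $1$ and a heavy edge $r'\to r$ of weight $3$. A \emph{cell of level $t\ge1$} is the graph of Lemma \ref{lem:board}, with wires of weight $2m^t$ and with each slot replaced by a cell of level $t-1$. Every cell remains planar when its terminals are joined. At level $0$ the resulting graph is $K_4$ with a doubled edge, and the property is preserved by substitution.

The graph $H$ consists of three cells of level $h$, called \emph{banks}, and two more vertices $o,o'$. Wires of weight $2M$ lead from $o$ to the first terminal of each bank, and from its second terminal to $o'$. Finally, there are edges $e_0:o'\to o$ and $e_1:o\to o'$ of weight $8M$. This graph is planar. It has $3m^{h-t}$ cells of level $t$, so its total weight satisfies
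\begin{equation}\label{eq:T}
\gamma\le T\le C(h+1)m^{10}M\le\Lambda(N)^C\gamma .
\end{equation}

Index the cells of level $0$ by the bits of a word $u\in\{0,1\}^{3M}$. A \emph{query} $\Psi$ is a disjunction of one, two or three formulas on different banks, each an outcome of some $\Phi_j^s$. In each bank that it uses, with address $(j_1,\dots,j_h)$, a query \emph{activates} the following wires:
\begin{itemize}
\item the two wires joining the bank to $o$ and $o'$;
\item in each cell of level $t\ge1$, the wires of the circuit for $\mathcal T_{j_t}$;
\item in cell $i$ of level $0$, the wires $p\to r$ and $r'\to p'$ if its literal is $[u_i=1]$, and the other two wires if its literal is $[u_i=0]$.
\end{itemize}
For $0<\eta\le1$, put $\theta=\eta/8$ and define vectors in $\R^E$ by the following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccc}
 & y & c^u & z^u=\frac12(y-c^u) & x^\Psi\\\hline
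\text{memory edges of cell }i & \frac12 & u_i & \frac14(-1)^{u_i} & 0\\
e_0 & \frac12+\theta & 1 & -\frac14+\frac\theta2 & \frac12\\
e_1 & \frac12+\theta & 1 & -\frac14+\frac\theta2 & 0\\
\text{wires} & 0 & 0 & 0 & \frac12\text{ if active, otherwise }0
\end{array}
\]
Note that $c^u\in\mathcal C$, and that $V=\|z^u\|^2$ does not depend on $u$. The next lemma shows that the $z^u$ are the midpoints of $0$ and $y$, with quadratic growth away from them.

\begin{lemma}\label{lem:anchor}
Let $F_0(v)=\frac12d^2(v,0)+\frac12d^2(v,y)$. Then $F_0(z^u)\le V$ for all $u$. For every $v\in\R^E$ there is a word $u$ with $F_0(v)\ge V+\theta\,d^2(v,z^u)$.
\end{lemma}

\begin{proof}
The first claim follows from $y-z^u-c^u=z^u$. For the second, translate $v$ by a circulation so that $d(v,0)=\|v\|$, and choose $c\in\mathcal C$ with $d(v,y)=\|v-(y-c)\|$. Let $u_i$ be the element of $\{0,1\}$ nearest to the value of $c$ on the heavy edge of cell $i$. Put
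\[
\Gamma_e=w_e\big((y_e-c_e)^2-(y_e-c_e^u)^2\big),\qquad\Gamma=\sum_e\Gamma_e.
\]
Each $\Gamma_e$ is nonnegative, since $c^u_e$ is an integer nearest to $y_e$. The parallelogram law gives
\[
F_0(v)-V=\big\|v-\tfrac12(y-c)\big\|^2+\tfrac14\Gamma.
\]
Let $k=c-c^u$. On wires and heavy edges, $w_ek_e^2\le\Gamma_e$. On $e_0$ and $e_1$,
\[
\Gamma_e=w_e\big(k_e^2+(1-2\theta)k_e\big)\ge2\theta w_ek_e^2.
\]
By conservation at $r$, the value of $k$ on a light edge is a signed sum of its values on the heavy edge and on two wires of the same cell. Its square is thus at most three times the sum of $\Gamma_e$ over these three edges. Since $\theta\le\frac18$, we get $\|k\|^2\le\max\{4,1/(2\theta)\}\Gamma=\Gamma/(2\theta)$. Therefore
\[
\|v-z^u\|^2\le2\big\|v-\tfrac12(y-c)\big\|^2+\tfrac12\|k\|^2\le\frac{F_0(v)-V}{\theta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:query}
For every query $\Psi$ and word $u$,
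\[
d^2(x^\Psi,z^u)=\beta_\Psi+\df(\Psi,u)\le T,
\]
where $\beta_\Psi$ depends only on the banks and addresses used by $\Psi$.
\end{lemma}

\begin{proof}
Put $a=x^\Psi-z^u$ and $\psi_e(k)=w_e(k^2-2ka_e)$. Then
\[
d^2(x^\Psi,z^u)=\|a\|^2+\min_{c\in\mathcal C}\sum_e\psi_e(c_e)\le\|a\|^2\le T,
\]
and $\|a\|^2$ depends only on the banks and addresses. For $e\ne e_0$ we have $|a_e|\le\frac12$, so $\psi_e(k)\ge\psi_e(\operatorname{sgn}k)\ge0$ for all integers $k$. On $e_0$ we have $a_{e_0}=\frac34-\frac\theta2$. Hence $\psi_{e_0}(1)\le-3M$, and $\psi_{e_0}(k)\ge0$ for $k\ne1$.

Charge $\psi_e(1)$ for crossing an edge $e\ne e_0$ forwards and $\psi_e(-1)$ for crossing it backwards. Let $S$ be the least charge of a path from $o$ to $o'$. A circulation with $c_{e_0}=1$ contains a simple such path that follows the signs of $c$, and any such path closes up to a circulation. Thus
\[
\min_{c\in\mathcal C}\sum_e\psi_e(c_e)=\min\{0,\ \psi_{e_0}(1)+S\}.
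\]

An active wire is free in its forward direction, and any other crossing of a wire costs at least its weight. The light edge of cell $i$ costs $\frac12+\one\{u_i\ne1\}$ forwards and $\frac12+\one\{u_i\ne0\}$ backwards. The heavy edge costs at least $\frac32$ in either direction.

We claim that in a bank used by $\Psi$, the least charge from the first terminal of a level $t$ cell to its second is
\[
\tfrac12\nu_t+\df(\Phi,u),
\]
where $\Phi$ is the subformula on that cell and $\nu_t\le m^t$ depends only on $t$. For $t=0$ this follows from the charges just listed, with $\nu_0=1$. For $t\ge1$, consider first the simple paths that use level $t$ wires only when they are active and only forwards. Such paths stay in the circuit, where least charges add in series and are minimized in parallel. The two sides of each $\vee$ have the same shape, so their constant terms agree, and the least charge has the claimed form. It is at most $\frac32m^t$. Every other path pays at least $2m^t$ on a single wire, which proves the claim.

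The same argument applies at $o$ and $o'$, where the wires have weight $2M$ and $\psi_{e_1}(1)\ge4M$. Hence $S=\frac12\nu_h+\df(\Psi,u)\le\frac32M$, and so $\psi_{e_0}(1)+S<0$. Take $\beta_\Psi=\|a\|^2+\psi_{e_0}(1)+\frac12\nu_h$.
\end{proof}

\subsection{From Clauses to Fr\'echet Functions}

An \emph{assignment} is an element $b\in\{0,1\}^{3N}$, regarded as three banks of $N$ variables. A \emph{clause} is a disjunction of one, two or three literals from different banks.

\begin{theorem}\label{thm:sim}
Let $N\ge3$ and $\eta,\rho\in(0,1]$. There are a number $\Delta\in[\rho\eta\Lambda(N)^{-C},1]$, a diagram $Z_b$ for each assignment $b$, and, for each clause $Q$, a number $V_Q$ and a uniform distribution $\mu_Q$ on a list of diagrams that are not all equal, with the following properties.
\begin{enumerate}[(i)]
\item The diagrams of all the lists together have an $\eta$-flat grouping. They and the $Z_b$ lie within distance $1$ of a single diagram $D_0$.
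\item The lists have a common length. This length and the number of points in each diagram are at most $(N/(\rho\eta))^C$.
\item The number $V_Q$ depends only on the variables of $Q$, and not on the signs of its literals.
\item If $b$ satisfies $Q$, then $F_{\mu_Q}(Z_b)\le V_Q+\rho\Delta$.
\item For every $D\in\mathcal S_2$ there is an assignment $b(D)$ such that, for all $Q$,
\[
F_{\mu_Q}(D)\ge V_Q-\rho\Delta+\Delta\,\one\{b(D)\text{ violates }Q\}.
\]
\end{enumerate}
For fixed rational $\eta$ and $\rho$, a randomized algorithm computes $\Delta$, the $V_Q$, the lists and their grouping, to any prescribed inverse polynomial precision, in time polynomial in $N$ and with success probability at least $0.99$.
\end{theorem}

\begin{proof}
For each word $u\in\{0,1\}^{3M}$, define an assignment $b^u$ as follows: for each bank and address, choose a value rejected by the corresponding test, and take its opposite. Turn a clause $Q$ into a random query by replacing each literal $[b_j=s]$ with an independent copy of $\Phi_j^s$ on its bank. If $b^u$ violates $Q$, then every value tested is rejected. The query then has defect at least $\gamma$ at $u$ with probability at least $\frac18$.

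Draw $1000M$ queries for each clause. By Hoeffding's inequality, outside an event of probability at most $(2N+1)^32^{3M}e^{-1000M/128}<0.01$, we have
\begin{equation}\label{eq:lists}
\E_\Psi\df(\Psi,u)\ge\frac\gamma{16}\,\one\{b^u\text{ violates }Q\}\qquad\text{for all }u\text{ and }Q,
\end{equation}
where $\E_\Psi$ is the average over the queries drawn for $Q$. Fix such a draw. The queries for $Q$ share a common value $\beta_Q$ of $\beta_\Psi$. Put
\[
\tau=\Big\lceil\frac{64T}{\rho\theta\gamma}\Big\rceil^{-1},\qquad
\Delta=\frac{\tau\gamma}{16},\qquad\delta=\min\Big\{1,\frac{\rho\Delta}2\Big\}.
\]
Apply Proposition \ref{prop:real} to $H$ and $\delta$. Let $\mu_Q$ give mass $(1-\tau)/2$ to each of $D[0]$ and $D[y]$, and spread mass $\tau$ evenly over the diagrams $D[x^\Psi]$ of the queries drawn for $Q$. With repetitions, this is uniform on a list of length $2000M/\tau$. Set
\[
V_Q=(1-\tau)V+\tau\beta_Q,\qquad Z_b=D[z^{\Enc(b)}],\qquad D_0=D[0],
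\]
where $\Enc$ is applied to each bank. Properties (ii) and (iii) hold. The vectors $0$, $y$ and $x^\Psi$ lie in $[0,\frac12+\theta]^E$, so the lists have a common $\eta$-flat grouping.

If $b$ satisfies $Q$, then every query for $Q$ has defect $0$ at $\Enc(b)$. Proposition \ref{prop:real}(a) and Lemmas \ref{lem:anchor} and \ref{lem:query} then give (iv).

For (v), take $v$ from Proposition \ref{prop:real}(b), and then $u$ from Lemma \ref{lem:anchor}. Neither depends on $Q$. With $\ell=d(v,z^u)$, the triangle inequality and Lemma \ref{lem:query} give $d^2(v,x^\Psi)\ge\beta_Q+\df(\Psi,u)-2\ell\sqrt T$. Since $\tau\le\frac12$,
\begin{align*}
F_{\mu_Q}(D)&\ge V_Q+\tau\,\E_\Psi\df(\Psi,u)+\tfrac12\theta\ell^2-2\tau\ell\sqrt T-\delta\\
&\ge V_Q+\tau\,\E_\Psi\df(\Psi,u)-2\tau^2T/\theta-\delta.
\end{align*}
Each of the last two terms is at most $\rho\Delta/2$ in absolute value. Thus \eqref{eq:lists} gives (v) with $b(D)=b^u$.

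Every $D[f]$ is within squared distance $2T$ of $D_0$. Scale all diagrams by $(2T)^{-1/2}$, and divide $V_Q$ and $\Delta$ by $2T$. This gives (i). The new value of $\Delta$ is at most $1$ and at least $2^{-15}\rho\eta(\gamma/T)^2$, which is large enough by \eqref{eq:T}. Finally, the directions $\omega_j$ are found by linear algebra, and the graph, its drawing and the queries are explicit and of polynomial size.
\end{proof}

\section{Limits to Approximating Fr\'echet Means}\label{sec:limits}

\subsection{Estimating the Mean and the Variance}

Apply Theorem \ref{thm:sim} with $\rho=\frac1{16}$, using only the first bank. Write $\mu_{j,s}$ and $V_j$ for the population and the number attached to the clause $[b_j=s]$. For $b\in\{0,1\}^N$, extended by zeros to the other banks, define
\[
\mu_b=\frac1N\sum_j\mu_{j,b_j},\qquad\bar\mu=\frac1{2N}\sum_{j,s}\mu_{j,s},\qquad\bar V=\frac1N\sum_jV_j.
\]
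These populations are $\eta$-flat, with variances in $(0,1]$. Every assignment violates exactly half of the clauses $[b_j=s]$, so
\begin{equation}\label{eq:gap}
\sigma^2(\mu_b)\le F_{\mu_b}(Z_b)\le\bar V+\tfrac1{16}\Delta,\qquad\sigma^2(\bar\mu)\ge\bar V+\tfrac7{16}\Delta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:easy}, only the bound $\eta\Lambda(B)^{-C}$ for $\eta>0$ remains. Take $N=2B$. By \eqref{eq:gap} and Theorem \ref{thm:sim}(v), every diagram $D$ satisfies
\[
F_{\mu_b}(D)-\sigma^2(\mu_b)\ge\Delta\Big(\frac{\#\{j:b(D)_j\ne b_j\}}N-\frac18\Big).
\]
Let $b$ be uniformly random. Generate each observation by choosing an index $j$ and then drawing from $\mu_{j,b_j}$. Condition on the chosen indices, their bits, the observations and any randomness in the estimator. The grouping is the same for all $b$, so $\widehat D$ is now fixed, while at least $N/2$ bits of $b$ are still uniform. The expected fraction of disagreements is thus at least $\frac14$. Hence for some $b$ the expected excess risk is at least $\Delta/8\ge\eta\Lambda(B)^{-C}\sigma^2(\mu_b)$. The bounds on $K$ and $L$ follow from Theorem \ref{thm:sim}(ii).
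\end{proof}

If the $B$ chosen indices are distinct, a sample from $\mu_b$ with $b$ uniform has the same conditional law as a sample from $\bar\mu$. The two samples can therefore be coupled so that
\begin{equation}\label{eq:couple}
\mathbb P(\text{the samples differ})\le B^2/(2N).
\end{equation}

\begin{theorem}\label{thm:variance}
Let $B\ge3$ and $0<\eta\le1$. For every real-valued estimator $\hat s$ based on $B$ observations, there is an $\eta$-flat population $\mu$ of positive variance such that, with probability at least $\frac14$,
\[
|\hat s-\sigma^2(\mu)|\ge\eta\Lambda(B)^{-C}\sigma^2(\mu).
\]
\end{theorem}

\begin{proof}
Take $N=B^2$. By \eqref{eq:couple}, either $\hat s\le\bar V+\Delta/4$ with probability at least $\frac14$ under $\bar\mu$, or $\hat s>\bar V+\Delta/4$ with probability at least $\frac14$ under some $\mu_b$. By \eqref{eq:gap}, the error on that event is at least $3\Delta/16$.
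\end{proof}

\subsection{Uniqueness and the Hugging Function}

If the hugging function at a Fr\'echet mean $D_\star$ is everywhere at least $\kappa>0$, then empirical Fr\'echet means $\bar D$ satisfy $\E\,\W^2(\bar D,D_\star)\le4\sigma^2/(\kappa^2B)$ \citep[Theorem 10]{LPRS}. Requiring only that its $\mu$-average be at least $\kappa$ is the quadratic growth condition
\begin{equation}\label{eq:growth}
F_\mu(D)-\sigma^2(\mu)\ge\kappa\,\W^2(D,D_\star)\qquad\text{for all }D\in\mathcal S_2.
\end{equation}
This condition implies that the mean is unique. The next theorem shows that it implies no bound $O(\sigma^2\kappa^{-a}B^{-\alpha})$, for any fixed $a,\alpha>0$.

\begin{theorem}\label{thm:hugging}
For every $B\ge3$, there is a population $\mu$ of positive variance that satisfies \eqref{eq:growth} with $\kappa\ge\Lambda(B)^{-C}$, and for which every choice of empirical Fr\'echet mean $\bar D$ of $B$ observations satisfies
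\[
\E\,\W^2(\bar D,D_\star)\ge\Lambda(B)^{-C}\sigma^2(\mu).
\]
\end{theorem}

\begin{proof}
Take $\eta=1$, and let $N$ be a sufficiently large fixed power of $B$. Since $\Delta\ge\Lambda(N)^{-C}$, we then have $B^2/N\le\Delta/100$ and $\Delta\ge\Lambda(B)^{-C}$. Let $D_\star$ be a Fr\'echet mean of $\bar\mu$. It is within distance $1$ of some diagram in the support, and so within distance $2$ of $D_0$. Put $\kappa=\Delta/100$ and
\[
\mu=(1-\kappa)\bar\mu+\kappa\delta_{D_\star},\qquad\mu_b'=(1-\kappa)\mu_b+\kappa\delta_{D_\star}.
\]
Then $\mu$ satisfies \eqref{eq:growth}, and $\sigma^2(\mu)=(1-\kappa)\sigma^2(\bar\mu)\ge\sigma^2(\bar\mu)-\kappa$. By \eqref{eq:gap},
\[
\sigma^2(\mu_b')\le F_{\mu_b}(Z_b)+9\kappa\le\sigma^2(\mu)+10\kappa-\tfrac38\Delta.
\]
Let $\widehat F$ be the empirical Fr\'echet function. Under $\mu_b'$ we have $\E\min\widehat F\le\sigma^2(\mu_b')$. For all these populations, $0\le\min\widehat F\le\widehat F(D_0)\le4$. The coupling \eqref{eq:couple} remains valid after adding the same atom to both sides. Hence under $\mu$,
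\[
\E\widehat F(\bar D)\le\sigma^2(\mu)+10\kappa-\tfrac38\Delta+2B^2/N\le\E\widehat F(D_\star)-\tfrac14\Delta.
\]
Applying \eqref{eq:hug} to the empirical measure gives $\E\,\W^2(\bar D,D_\star)\ge\Delta/4$. Since $\sigma^2(\mu)\le1$, the theorem follows.
\end{proof}

\subsection{Computing the Mean}

Given a flat grouping, averaging each row yields the Fr\'echet mean \citep{CMflat}. Given an $\eta$-flat grouping, it yields a diagram with $F_\mu(D)\le(1+\eta)^2\sigma^2$, by the proof of Proposition \ref{prop:easy}. Much greater accuracy is hard to obtain even when the whole population is known.

\begin{theorem}\label{thm:hard}
Fix $0<\eta\le1$. Consider inputs of length $n$ consisting of an $\eta$-flat grouping with rational entries, and let $\mu$ be uniform on its columns. For some constant $C_\eta$, approximating $\sigma^2(\mu)$ within a factor $1+\Lambda(n)^{-C_\eta}$ is NP-hard under randomized polynomial-time reductions. In particular, no algorithm computes a $(1+\varepsilon)$-approximation in time $\exp\big((\varepsilon^{-1}\log n)^{O(1)}\big)$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^{o(1)}})$.
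\end{theorem}

\begin{proof}
By the PCP theorem \citep{ALMSS}, for some rational $\rho_0>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\rho_0$ of the clauses. Let $N$ be the length of such a formula, and make three copies of its variables. Replace each clause by five clauses. The first is the original clause with its $i$th literal taken from copy $i$. The other four have two literals each, and say that its second and third variables agree with their first copies. This preserves satisfiability. If the first copy violates an original clause, then one of its five replacements is violated. So the gap is at least $\rho_0/5$.

Apply Theorem \ref{thm:sim} with $\rho=\rho_0/20$ and with a positive rational number below $\eta$ in place of $\eta$. Let $\mu$ and $\bar V$ be the averages of $\mu_Q$ and $V_Q$ over the new clauses. In the satisfiable case $\sigma^2(\mu)\le\bar V+\rho\Delta$, and in the other case $\sigma^2(\mu)\ge\bar V+3\rho\Delta$. In both cases $\sigma^2(\mu)\le1$.

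The gap and the separation between rows are at least inverse polynomial in $N$. Rounding the coordinates to $O(\log N)$ bits therefore preserves $\eta$-flatness and half of the gap. The resulting input has length $N\le n\le N^{O(1)}$, and the remaining gap is at least a constant depending on $\eta$ times $\Lambda(n)^{-C}$. This proves the first assertion. For the second, take $\varepsilon=\Lambda(n)^{-C_\eta}=n^{-o(1)}$.
\end{proof}

Since $F_\mu$ can be evaluated by solving assignment problems, it is equally hard to find a diagram with $F_\mu(D)\le(1+\varepsilon)\sigma^2$.

\begin{remark}
Our means are diagrams, so their multiplicities are integers. Barycenters with fractional masses can be computed in polynomial time in the plane \citep{AB21}. There is no conflict, because the two minimum values can differ already for three planar configurations of three points \citep{EP}. Placed far from the diagonal, that example also shows that the integrality assertion of \citet[Theorem 4.4]{DL} does not hold in general.
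\end{remark}

\section{Discussion}\label{sec:end}

Within the family of $\eta$-flat classes, the exponent of the minimax rate relative to the variance is $1$ at $\eta=0$ and $0$ for every $\eta>0$. Averaging the rows of the grouping is optimal up to a factor $B^{o(1)}$ throughout. In the worst case, taking more than $1/\eta$ samples therefore brings no polynomial improvement.

These are uniform statements, and the hard populations grow with $B$. They do not exclude fast convergence for a fixed population, or bounds that depend polynomially on the number of points or on the total persistence. They show that a polynomial rate beyond flatness needs some such additional information, or a hypothesis such as the pointwise hugging bound.

We do not know whether $\mathcal R(B,\eta)$ tends to zero for fixed $\eta>0$. Our circuits lose part of their margin at each level, so they do not give a constant lower bound. It is also natural to ask for an analogue for medians in the 1-Wasserstein distance. Proposition \ref{prop:real} relies on long jumps costing more than many short steps, so that case needs a different construction.

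\begin{thebibliography}{99}
\small

\bibitem[Altschuler and Boix-Adser\`a(2021)]{AB21}
Altschuler, J.~M. and E.~Boix-Adser\`a (2021). Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{Journal of Machine Learning Research} 22.

\bibitem[Altschuler and Boix-Adser\`a(2022)]{AB22}
Altschuler, J.~M. and E.~Boix-Adser\`a (2022). Wasserstein barycenters are NP-hard to compute. \emph{SIAM Journal on Mathematics of Data Science} 4.

\bibitem[Andoni et~al.(2018)]{ANN}
Andoni, A., A.~Naor, and O.~Neiman (2018). Snowflake universality of Wasserstein spaces. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 51.

\bibitem[Arora et~al.(1998)]{ALMSS}
Arora, S., C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45.

\bibitem[Borgwardt and Patterson(2021)]{BP}
Borgwardt, S. and S.~Patterson (2021). On the computational complexity of finding a sparse Wasserstein barycenter. \emph{Journal of Combinatorial Optimization} 41.

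\bibitem[Cao and Monod(2022a)]{CMflat}
Cao, Y. and A.~Monod (2022a). A geometric condition for uniqueness of Fr\'echet means of persistence diagrams. arXiv:2207.03943.

\bibitem[Cao and Monod(2022b)]{CMsub}
Cao, Y. and A.~Monod (2022b). Approximating persistent homology for large datasets. arXiv:2204.09155.

\bibitem[Carlier et~al.(2024)]{CDM}
Carlier, G., A.~Delalande, and Q.~M\'erigot (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probability Theory and Related Fields} 188.

\bibitem[de~Fraysseix et~al.(1990)]{FPP}
de~Fraysseix, H., J.~Pach, and R.~Pollack (1990). How to draw a planar graph on a grid. \emph{Combinatorica} 10.

\bibitem[Divol and Lacombe(2021)]{DL}
Divol, V. and T.~Lacombe (2021). Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. \emph{Journal of Applied and Computational Topology} 5. Numbering as in arXiv:1901.03048.

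\bibitem[Emami and Pass(2024)]{EP}
Emami, P. and B.~Pass (2024). On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals. arXiv preprint.

\bibitem[Hundrieser et~al.(2024)]{HEH}
Hundrieser, S., B.~Eltzner, and S.~F. Huckemann (2024). A lower bound for estimating Fr\'echet means. arXiv:2402.12290.

\bibitem[Lang and Schroeder(1997)]{LS}
Lang, U. and V.~Schroeder (1997). Kirszbraun's theorem and metric spaces of bounded curvature. \emph{Geometric and Functional Analysis} 7.

\bibitem[Le~Gouic et~al.(2023)]{LPRS}
Le~Gouic, T., Q.~Paris, P.~Rigollet, and A.~J. Stromme (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{Journal of the European Mathematical Society} 25. Numbering as in arXiv:1908.00828.

\bibitem[Mileyko et~al.(2011)]{MMH}
Mileyko, Y., S.~Mukherjee, and J.~Harer (2011). Probability measures on the space of persistence diagrams. \emph{Inverse Problems} 27.

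\bibitem[Munch et~al.(2015)]{Munch}
Munch, E., K.~Turner, P.~Bendich, S.~Mukherjee, J.~Mattingly, and J.~Harer (2015). Probabilistic Fr\'echet means for time varying persistence diagrams. \emph{Electronic Journal of Statistics} 9.

\bibitem[Pach and Wenger(2001)]{PW}
Pach, J. and R.~Wenger (2001). Embedding planar graphs at fixed vertex locations. \emph{Graphs and Combinatorics} 17.

\bibitem[Turner et~al.(2014)]{TMMH}
Turner, K., Y.~Mileyko, S.~Mukherjee, and J.~Harer (2014). Fr\'echet means for distributions of persistence diagrams. \emph{Discrete \& Computational Geometry} 52.

\bibitem[Yekhanin(2012)]{Yek}
Yekhanin, S. (2012). Locally decodable codes. \emph{Foundations and Trends in Theoretical Computer Science} 6.

\end{thebibliography}

\end{document}
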